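\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Logarithmic Regret of Multi-Modal Learning MPC:\\ A Short Proof with the Exact Leading Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-Modal Learning Model Predictive Control (MM-LMPC) keeps one learning controller for each way of performing a repeated task and chooses among them by a Lower Confidence Bound (LCB) rule. Hashimoto and Hashimoto showed that its regret against the best limiting cost among the discovered modes is logarithmic, provided that the modes are finitely many, classification is eventually consistent, and the excess costs within each mode are summable. We give a shorter proof under the same assumptions. Since a minimum is at most an average, the best cost of a mode is within $O(1/n)$ of its limit after $n$ runs. The exploration bonus eventually covers this error for all $n$ at once, and the bound follows by counting. For a mode with gap $\Delta$ and exploration constant $\kappa$, the coefficient of the logarithm drops from $4\kappa^2/\Delta$ to $\kappa^2/\Delta$. A separate argument shows that this coefficient is exact.
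\end{abstract}

\section{INTRODUCTION}

Learning Model Predictive Control (LMPC) \cite{RB} builds the terminal ingredients of an MPC problem from earlier runs of the same task. It never does worse than a stored run, but it can settle on one route and ignore a better one. MM-LMPC, introduced by Hashimoto and Hashimoto \cite{HH}, sorts the runs into modes and lets a bandit rule decide which mode to improve next. Its main guarantee \cite[Theorem~4]{HH} concerns finitely many modes, eventually consistent classification, and summable excess costs within each mode. It states that the regret after $T$ iterations is $O(\log T)$.

The proof in \cite{HH} discards the exploration bonus of the optimal mode, and must then show that the recorded cost of that mode becomes small. For this it combines monotonicity of the costs within a mode with the fact that every mode is selected infinitely often. This gives, for each tolerance $\varepsilon$, an unspecified time after which the recorded cost is $\varepsilon$-optimal. The tolerance is carried through a counting argument and finally set to half the gap.

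We keep the bonus instead. Summability, which \cite{HH} needs in any case to bound the regret within modes, makes the error of the recorded cost at most $B/n$ when the counter of the mode is $n$. At iteration $j$ the bonus is at least $\kappa\sqrt{(\log j)/n}$, and
\[
\frac{B}{n}\le\kappa\sqrt{\frac{\log j}{n}}
\quad\text{for all } n\ge1 \text{ and } j\ge e^{B^2/\kappa^2}.
\]
It is therefore irrelevant how often the optimal mode has been tried. This one inequality replaces the monotonicity, recurrence and tolerance steps. It also makes the waiting time explicit and divides the leading constant by four (Theorem~\ref{thm:main}). The only fact about the controller that we need is proved in Lemma~\ref{lem:floor}. Theorem~\ref{thm:exact}, which is not needed for the upper bound, gives a matching lower bound under the same assumptions.

\textbf{Related works on regret of optimistic selection:}
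The closest works are \cite{HH} and its extension by Hashimoto, Hashimoto and Kishida \cite{HHK}. The latter obtains logarithmic regret for its hard-constrained design, again from mode-wise monotonicity and summability. It also introduces a soft-regularized design, which we do not treat. Like both papers, we split the regret by mode and count selections as in the analysis of UCB \cite{ACF}; see \cite{Kr} for a streamlined account of that scheme.

The ideas behind our key step also have precedents. Cutkosky, Das and Purohit \cite{CDP} use the regret bound of a base learner, divided by its number of plays, as a confidence radius. Dorn et al.\ \cite{Dorn} use the convergence rate of an optimizer in the same way. Those indices are designed around such bounds, whereas the MM-LMPC index is given and does not involve $B$. Waiting until a growing bonus dominates a drift goes back at least to Kocsis and Szepesv\'ari \cite{KS}. Our contribution is to see that the summability assumption of \cite{HH} already supplies the required radius. For precise regret formulas in the stochastic setting, the counterpart of Theorem~\ref{thm:exact}, see \cite{HKZ}.

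\section{Problem Formulation}

The plant is
\begin{equation}
x_{t+1}=f(x_t,u_t),\qquad x_t\in\mathcal X,\quad u_t\in\mathcal U .
\end{equation}
Each iteration steers it from a fixed state $x_S$ to a target $x_F$, at cost $\sum_t h(x_t,u_t)$. We number the assumptions as in \cite{HH}.

\begin{assumption}
The map $f$ is continuous, and $\mathcal X$ and $\mathcal U$ are compact.
\end{assumption}

\begin{assumption}
The pair $(x_F,0)$ is admissible, with $f(x_F,0)=x_F$ and $h(x_F,0)=0$. The stage cost $h$ is nonnegative, and positive when $x\ne x_F$.
\end{assumption}

\begin{assumption}
The initial data $\mathcal D_0$ form a nonempty finite collection of feasible trajectories from $x_S$ to $x_F$.
\end{assumption}

We continue each finished trajectory by repeating $(x_F,0)$, which leaves its cost unchanged.

\section{Review of Multi-Modal LMPC}

\subsection{Mode-Specific LMPC}

A classifier assigns each initial or newly generated trajectory to a mode, where it remains stored. Let $M_j$ be the set of modes holding a trajectory after iteration $j$. The safe set $\mathcal{SS}_{j,m}$ consists of the states of the trajectories then stored in $m$. For $z\in\mathcal{SS}_{j,m}$, let $Q_{j,m}(z)$ be the least remaining cost over all visits of these trajectories to $z$.

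To execute mode $m$ at iteration $j$, the controller solves at each time $t$
\begin{equation}\label{eq:mpc}
\begin{aligned}
V_t=\min\ &\sum_{k=0}^{N-1}h(z_k,v_k)+Q_{j-1,m}(z_N)\\
\text{s.t.}\ \ &z_0=x_t,\quad z_{k+1}=f(z_k,v_k),\\
&z_k\in\mathcal X,\quad v_k\in\mathcal U,\quad z_N\in\mathcal{SS}_{j-1,m},
\end{aligned}
\end{equation}
and applies $u_t=v_0$. As in \cite{HH}, it is part of the setting that feasible instances of \eqref{eq:mpc} are solved to optimality and that each iteration ends at $x_F$.

We write $m_j$ for the mode executed at iteration $j$ and $c_j$ for the resulting cost. The cost of the $k$-th execution of $m$ is $c_{m,k}$, and $E_m(j)$ is the number of executions of $m$ in the first $j$ iterations.

\subsection{Mode Selection}

Let $\hat J_m^{(j)}$ be the least cost of a trajectory stored in $m$ after iteration $j$. For a fixed $\kappa>0$, the mode $m_j$ is any minimizer over $M_{j-1}$ of the score
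\begin{equation}\label{eq:lcb}
L_m(j)=\hat J_m^{(j-1)}-\kappa\sqrt{\frac{\log(j+s)}{\max\{1,n_m(j-1)\}}}.
\end{equation}
In Algorithm~1 of \cite{HH}, the counter $n_m(j)$ is the number of trajectories stored in $m$, and $s=|\mathcal D_0|-1$. In Section~IV-C of \cite{HH}, $n_m(j)=E_m(j)$ and $s=0$. We allow either counter and any fixed $s\ge0$.

\section{Theoretical Analysis}

The remaining hypotheses of \cite{HH} are as follows.

\begin{assumption}[Finitely many modes]\label{as:finite}
The set $M_\infty=\bigcup_j M_j$ is finite.
\end{assumption}

\begin{assumption}[Eventual consistency]\label{as:cons}
For all sufficiently large $j$, the trajectory of iteration $j$ is assigned to $m_j$.
\end{assumption}

\begin{assumption}[Summable excess costs]\label{as:sum}
For each $m\in M_\infty$, the costs $c_{m,k}$ tend to a limit $c_m^*$, and the series of excess costs converges, with
\begin{equation}\label{eq:sum}
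\sum_{k=1}^\infty(c_{m,k}-c_m^*)\le C_m<\infty .
\end{equation}
\end{assumption}

Define the best limiting cost, the gaps and the regret by
\[
c^*=\min_{m\in M_\infty}c_m^*,\quad \Delta_m=c_m^*-c^*,\quad R_T=\sum_{j=1}^T(c_j-c^*).
\]
Fix $J_c$ so large that $M_{J_c}=M_\infty$, every $n_m(J_c)\ge1$, and classification is consistent for $j>J_c$. Each iteration $j>J_c$ then changes the statistics of $m=m_j$ only, by
\begin{equation}\label{eq:update}
\hat J_m^{(j)}=\min\{\hat J_m^{(j-1)},c_j\},\quad n_m(j)=n_m(j-1)+1 .
\end{equation}

The following lemma is a tautology if $c_m^*$ is read as the optimal cost within mode $m$. We prove it with $c_m^*$ defined only as a limit, using the shifting argument of Rosolia and Borrelli \cite{RB}.

\begin{lemma}\label{lem:floor}
Under Assumptions 1--6, every trajectory stored in mode $m$ costs at least $c_m^*$.
\end{lemma}

\begin{proof}
Let a trajectory of cost $c$ be stored in $m$, and consider any later execution of $m$, with terminal cost $Q$. The first $N$ inputs of the stored trajectory are feasible in \eqref{eq:mpc} at time $0$ and give $V_0\le c$. Let $z$ be the terminal state of the optimal plan at time $t$, and let $v$ be the input used at a stored visit attaining $Q(z)$. Then $f(z,v)$ is in the safe set and $h(z,v)+Q(f(z,v))\le Q(z)$. Dropping the first input of the plan and appending $v$ thus gives a feasible plan at time $t+1$, and
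\[
0\le V_{t+1}\le V_t-h(x_t,u_t).
\]
Summing over $t$ shows that the execution costs at most $c$. Hence $c_m^*=\lim_k c_{m,k}\le c$.
\end{proof}

In particular, $c_j\ge c^*$ for all $j$, and $c_j\ge c_{m_j}^*$ for $j>J_c$. We can now prove \cite[Theorem~4]{HH}, with $\kappa^2$ in place of $4\kappa^2$.

\begin{theo}[Logarithmic Regret]\label{thm:main}
Under Assumptions 1--6, there is a constant $C_0$ such that, for all $T\ge1$,
\begin{equation}\label{eq:main}
R_T\le\sum_{m:\,\Delta_m>0}\Bigl(\frac{\kappa^2}{\Delta_m}\log T+C_0\Delta_m\Bigr)+\sum_{m\in M_\infty}C_m .
\end{equation}
\end{theo}

\begin{proof}
For $j\ge J_c$, \eqref{eq:update} shows that $\hat J_m^{(j)}$ is the minimum of $n_m(j)$ numbers: $n_m(J_c)$ copies of $\hat J_m^{(J_c)}$, and the costs of the executions of $m$ in iterations $J_c+1,\dots,j$. Their excesses over $c_m^*$ are nonnegative by Lemma~\ref{lem:floor} and total at most
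\[
B_m:=n_m(J_c)\bigl(\hat J_m^{(J_c)}-c_m^*\bigr)+\sum_{k>E_m(J_c)}(c_{m,k}-c_m^*),
\]
which is finite by \eqref{eq:sum}. A minimum is at most an average, so
\begin{equation}\label{eq:key}
0\le\hat J_m^{(j)}-c_m^*\le B_m/n_m(j).
\end{equation}

Take $m^*$ with $c_{m^*}^*=c^*$ and an integer $j_0\ge\max\{J_c,\exp(B_{m^*}^2/\kappa^2)\}$. For $j>j_0$ and every $n\ge1$ we have $B_{m^*}/n\le\kappa\sqrt{\log(j+s)/n}$, so \eqref{eq:key} gives $L_{m^*}(j)\le c^*$. If a mode $m$ with $\Delta_m>0$ is selected at $j\in(j_0,T]$, then
\[
c_m^*-\kappa\sqrt{\frac{\log(T+s)}{n_m(j-1)}}\le L_m(j)\le L_{m^*}(j)\le c^*,
\]
so $n_m(j-1)\le\kappa^2\log(T+s)/\Delta_m^2$. The counters at these selections are distinct positive integers. With $T'=\max\{T,j_0\}$, it follows that
\begin{equation}\label{eq:count}
E_m(T')\le j_0+\frac{\kappa^2}{\Delta_m^2}\log(T+s)\le\frac{\kappa^2}{\Delta_m^2}\log T+C_0,
\end{equation}
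where $C_0$ is the largest value of $j_0+\kappa^2\log(1+s)/\Delta_m^2$ over the positive gaps, or $0$ if there are none.

Since $c_j\ge c^*$, we have $R_T\le R_{T'}$. Grouping the iterations by mode gives
\begin{equation}\label{eq:split}
R_{T'}=\sum_{m}\Bigl(E_m(T')\Delta_m+\sum_{k\le E_m(T')}(c_{m,k}-c_m^*)\Bigr).
\end{equation}
The inner sum is at most $C_m$, because the terms of \eqref{eq:sum} that it omits come after $J_c$ and are nonnegative. Substituting \eqref{eq:count} proves \eqref{eq:main}.
\end{proof}

Since $c_j\ge c^*$ and $R_T/T\to0$, we also get $\liminf_j c_j=c^*$, the best-mode property addressed in \cite[Theorem~2]{HH} and \cite[Theorem~2]{HHK}.

\begin{remark}
Section~IV-C of \cite{HH} credits a cost to the executed mode, whereas its Algorithm~1, which we follow, credits the assigned mode. Both rules satisfy \eqref{eq:update}. The proof of Theorem~\ref{thm:main} is unchanged for the former rule as long as no cost credited to $m$ lies below its optimal value $c_m^*$. The proof in \cite{HH} relies on this inequality too.
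\end{remark}

\begin{remark}
Assumption~\ref{as:sum} speaks of infinite sequences, here as in \cite{HH}. This hides no restriction. Under Assumptions~\ref{as:finite} and~\ref{as:cons}, the ratio $L_m(j)/\sqrt{\log(j+s)}$ tends to a negative number if $m$ is executed finitely often, and to zero otherwise. If a mode of the first kind existed, all late iterations would select modes of that kind, which is impossible.
\end{remark}

Estimate \eqref{eq:key} also shows that the coefficient in \eqref{eq:main} cannot be lowered in any instance.

\begin{theo}[Exact Leading Constant]\label{thm:exact}
Under Assumptions 1--6, as $T\to\infty$,
\[
R_T=\sum_{m:\,\Delta_m>0}\frac{\kappa^2}{\Delta_m}\log T+O(1).
\]
\end{theo}

\begin{proof}
Only the lower bound remains. Let $K=|M_\infty|$ and $T\ge2J_c+2$. Some mode $p$ is selected at least $T/(2K)$ times in $(T/2,T]$. At the last of these selections, say $j$, we have $n_p(j-1)\ge T/(2K)$. By \eqref{eq:key},
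\[
L_p(j)\ge c^*-\eta_T,\qquad \eta_T:=\kappa\sqrt{2K\log(T+s)/T}.
\]
Fix $m$ with $\Delta_m>0$ and put $n=n_m(j-1)$. From $L_m(j)\ge L_p(j)$ and \eqref{eq:key},
\[
\kappa\sqrt{\log(T/2)/n}\le\Delta_m+\eta_T+B_m/n .
\]
Squaring, multiplying by $n$, and using $n\ge1$ gives
\[
\kappa^2\log(T/2)\le(\Delta_m+\eta_T)^2n+2(\Delta_m+\eta_T)B_m+B_m^2 .
\]
As $\eta_T\log T\to0$, we obtain $n\ge(\kappa^2/\Delta_m^2)\log T-O(1)$. By \eqref{eq:update}, $E_m(T)\ge n-n_m(J_c)$. The claim now follows from \eqref{eq:split} with $T\ge j_0$, since the inner sums there converge.
\end{proof}

\section{Illustrative Example}

The waiting time $j_0$ is exponential in $B_{m^*}^2/\kappa^2$. To see that this reflects the selection rule itself, we prescribe two cost sequences directly, without reference to a plant. Take $s=J_c=0$, initial counters equal to $1$, and $0<\Delta<B$. Mode 1 has an initial trajectory of cost $c^*+B$, and each of its executions costs $c^*$. Every trajectory of mode 2 costs $c^*+\Delta$. Thus $B_1=B$, and we may take $C_1=C_2=0$.

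Until mode 1 is first selected, its score is $c^*+B-\kappa\sqrt{\log j}$, while that of mode 2 is at most $c^*+\Delta$. Hence $R_T=\Delta T$ for all $T<\exp((B-\Delta)^2/\kappa^2)$. A poor initial trajectory in the best mode can therefore force an exponentially large $C_0$.

\section{Conclusion}

For finitely many modes with eventually consistent classification and summable excess costs, the regret bound of MM-LMPC follows from comparing a minimum with an average and then counting. The same comparison determines the regret up to a bounded term. The benchmark throughout is the best limiting cost among the discovered modes, which need not be the global optimum of the control problem. We have not addressed which plants satisfy the summability assumption, and checkable conditions for it would be a useful next step.

\end{document}
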